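# A Short Proof of Consistency for Matching Estimators of Preference-based Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Parnas, Even, Josse and Shalit estimate the Conditional Preference Treatment Effect (CPTE) by comparing the $k$ nearest treated units with the $k$ nearest controls, and show that this estimator is consistent. We give a short, self-contained proof of their theorem. Following an idea of Hoeffding, we arrange the $k^2$ comparisons into $k$ rounds, each of which uses no unit twice. Given the covariates and treatments, each round is an average of independent variables, so no covariance expansion, case analysis or binomial tail estimate is needed. The proof works whenever $k\to\infty$ and $k/n\to0$, and covers unbounded preference functions with locally bounded variance.

## 1 Introduction

Treatments are often judged on outcomes that can be ranked but not subtracted. A clinician may know that survival matters more than avoiding a hospital stay without being able to put the two on one scale. An individual recommendation then rests on a comparison: among patients with a given profile, how does a treated patient fare against an untreated one?

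Parnas et al. [9] call the answer the CPTE and estimate it by averaging over all pairs of nearby treated and control units. Their consistency result [9, Theorem 2] supports both this estimator and the treatment rule built from it. Any proof must handle two kinds of dependence: the neighbors are selected from the data, and each neighbor enters $k$ comparisons. We remove the first by conditioning and the second by reordering the sum.

**Related work.** This paper draws on *(i)* pairwise causal estimands, *(ii)* conditional $U$-statistics, and *(iii)* two classical proof devices.

The estimand appears in Even and Josse [4] and, as an individualized pairwise benefit, in Petit, Biau and Porcher [10]. We use the formulation of [9].

*Conditional $U$-statistics* are due to Stute [11], who also proved universal consistency with nearest-neighbor weights [12]. Besides [9], the closest result is [10, Theorem 4.1 and Corollary 4.2]. It gives pointwise consistency of the same estimator in randomized trials, for scores in $\{-1,0,1\}$. It is obtained from a more general theorem on two-sample nearest-neighbor statistics, with auxiliary lemmas. Its growth condition already avoids the logarithm found in [9], so we do not claim that improvement as new.

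Writing a $U$-statistic as an *average of averages of independent variables* is an idea of Hoeffding [6, Section 5]. Janson [7] develops it through colorings of dependency graphs, and [10, Section 4.2] uses one-to-one pairings to build a different, bagged estimator. *Locating nearest neighbors by counting the points in a fixed ball* goes back to Cover and Hart [2]; see also [3, Lemma 5.1]. Conditioning on the covariates is standard in nearest-neighbor regression [1, 5]. Our contribution is to apply Hoeffding's device after the neighborhoods have been fixed, where it gives the theorem almost at once.

**Outline of the paper and contributions.** Sections 2 and 3 fix the model and the estimand. Section 4 states the theorem, compares the proofs, and gives an extension to heavy tails. Appendix A shows that two conventions used in the proof of [9], but absent from its statement, cannot be dropped. Appendix B contains the whole proof of the theorem and uses no other appendix. Appendix C proves the extension.

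## 2 Setting

**Causal assumptions.** We use potential outcomes [8]. The units $(X_i,T_i,Y_i(0),Y_i(1))$, $i\in[n]$, are i.i.d. Covariates lie in $\mathcal X\subset\mathbb R^p$, treatments in $\{0,1\}$, and outcomes in a standard Borel space $\mathcal Y$, such as $\mathbb R^d$. We observe $(X_i,T_i,Y_i)$.

**Assumption 1 (SUTVA).** $Y_i=Y_i(T_i)$.

**Assumption 2 (unconfoundedness).** Given $X_i$, the treatment $T_i$ is independent of $(Y_i(0),Y_i(1))$.

**Assumption 3 (positivity).** For some $\eta>0$, we have $\mathbb P(T_i=t\mid X_i)\ge\eta$ for $t=0,1$.

**Preference-based framework.** A preference function is a measurable map $(y,y')\mapsto w(y|y')\in\mathbb R$ that scores $y$ against $y'$. Examples are $\mathbf 1\{y>y'\}$, its lexicographic analogue, and $y-y'$.

## 3 Conditional Effects

Let $P_t(\cdot|u)$ be the conditional law of $Y_i(t)$ given $X_i=u$. For $u,v\in\mathcal X$, put
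$$
W_{u,v}=w(Y|Y'),\qquad\text{where } Y\sim P_1(\cdot|u)\text{ and }Y'\sim P_0(\cdot|v)\text{ are independent.}
$$

**Definition 1 (CPTE, [9]).** Let $q(u,v)=\mathbb E[W_{u,v}]$ and $\mathrm{CPTE}(x)=q(x,x)$.

Thus $q(u,v)=\mathbb E[w(Y_i(1)|Y_j(0))\mid X_i=u,X_j=v]$ for $i\ne j$.

The only other theorem of [9], its Theorem 1, says that the CPTE equals $\mathbb E[w(Y_i(1)|Y_i(0))\mid X_i=x]$ when the covariates include the structural treatment effect modifiers. This follows directly from the definition of those modifiers. On $\{X_i=X_j=x\}$, that definition makes the mean score given all structural variables a single constant, whether or not $i=j$, so both quantities equal that constant. We therefore treat the consistency result as the main theorem.

## 4 CPTE Estimation by Matching

### 4.1 Consistency

Let $\mathcal N_t(x,k)$ be the $k$ units of arm $t$ whose covariates are closest to $x$. Ties are broken by index, or by any other measurable rule based on covariates and treatments. The estimator is
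$$
\hat q_W(x)=\frac1{k^2}\sum_{i\in\mathcal N_1(x,k)}\ \sum_{j\in\mathcal N_0(x,k)}w(Y_i|Y_j).
$$
We set it to $0$ if an arm has fewer than $k$ units.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $x$ lie in the support of $X_1$. Suppose that $q$ is continuous at $(x,x)$ and that $\operatorname{Var}(W_{u,v})\le\sigma^2<\infty$ for all $u,v$ near $x$. (The variance bound is automatic if $w$ is bounded.) If $k\to\infty$ and $k/n\to0$, then*
$$
\hat q_W(x)\longrightarrow \mathrm{CPTE}(x)\quad\text{in probability.}
$$

The proof is in Appendix B. Think of the two neighborhoods as teams of $k$ players, in which everyone must meet every opponent. In round $s$, treated player $a$ meets control player $a+s$ modulo $k$. The games within a round are independent, and by convexity the squared error of the whole tournament is at most the average squared error of its rounds.

*Does this recover all of [9, Theorem 2]?* That theorem assumes that $q$ is continuous everywhere, that $k\to\infty$, and that $k\log(n)/n\to0$. These imply our continuity and growth conditions. Its proof [9, Appendix C] also adopts two conventions: $x$ is in the support, and $w$ is bounded by $1$. With them, it is a special case of Theorem 1, with $\sigma=1$. If either convention is simply deleted, the statement is false (Appendix A).

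### 4.2 Comparison with the original argument

| Task | Proof in [9, Appendix C] | Proof in Appendix B |
|---|---|---|
| Neighbors approach $x$ | A separate lemma bounds a binomial tail term by term, which introduces $\log n$ | The law of large numbers |
| Comparisons share units | The variance is expanded into $k^4$ covariances, which are split into two cases and counted | A change of summation index |
| The estimator is biased | Convergence of the mean is proved separately, then combined with a union bound | The term $\varepsilon^2$ in (3) |

Conditioning also settles a delicate point. The argument in [9] treats comparisons with no unit in common as uncorrelated. This holds given the covariates and treatments, but not in general otherwise, because the positions of the neighbors are dependent. Conditioning alone would repair that step while keeping the covariance count. The rounds remove the count as well.

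Unlike the route in [10], ours passes through no general theorem or auxiliary lemma. We compare with that paper only in statement and overall structure, not line by line.

### 4.3 Heavy-tailed preferences

Since no covariance is computed, second moments are not essential.

**Proposition 1.** *Theorem 1 remains true if the variance bound is replaced by uniform integrability of $\{W_{u,v}:u,v\in B_0\}$ for some ball $B_0$ centered at $x$.*

The proof is in Appendix C. Example 2 shows that integrability of each $W_{u,v}$ is not enough.

## 5 Conclusion

Consistency of the matching estimator comes down to two laws of large numbers, one for each growth condition. Since $k/n\to0$, the neighbors fall in a small ball. Since $k\to\infty$, each round averages out the noise in the outcomes. Convexity passes from the rounds to the estimator.

## References

[1] G. Biau and L. Devroye. *Lectures on the Nearest Neighbor Method.* Springer, 2015.

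[2] T. Cover and P. Hart. Nearest neighbor pattern classification. *IEEE Trans. Inform. Theory* 13:21–27, 1967.

[3] L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition.* Springer, 1996.

[4] M. Even and J. Josse. Rethinking the win ratio: a causal framework for hierarchical outcome analysis. arXiv:2501.16933, 2025.

[5] L. Györfi, M. Kohler, A. Krzyżak and H. Walk. *A Distribution-Free Theory of Nonparametric Regression.* Springer, 2002.

[6] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58:13–30, 1963.

[7] S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures Algorithms* 24:234–248, 2004.

[8] J. Neyman. On the application of probability theory to agricultural experiments (1923). Translated in *Statist. Sci.* 5:465–472, 1990.

[9] D. Parnas, M. Even, J. Josse and U. Shalit. Preference-based conditional treatment effects and policy learning. arXiv:2602.03823, 2026.

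[10] F. Petit, G. Biau and R. Porcher. Optimal treatment regimes for the net benefit of a treatment. arXiv:2503.22580, 2025.

[11] W. Stute. Conditional $U$-statistics. *Ann. Probab.* 19:812–825, 1991.

[12] W. Stute. Universally consistent conditional $U$-statistics. *Ann. Statist.* 22:460–473, 1994.

## Appendix A Illustrative Counterexamples

In both examples, $X_i$ is uniform on $[0,1]$, $T_i$ is an independent fair coin, $Y_i(0)=0$, $Y_i=Y_i(T_i)$, and $w(y|y')=y-y'$. Assumptions 1–3 hold.

**Example 1: a point outside the support.** Let $\mathcal X=[0,2]$ and $\mathcal Y=[0,1]$, and let $P_1(\cdot|u)$ be the point mass at $u/2$. Then $|w|\le1$, and $q(u,v)=u/2$ is continuous. However, $\hat q_W(2)\le1/2$ almost surely, while $\mathrm{CPTE}(2)=1$.

**Example 2: no control of the tails.** Let $\mathcal X=[0,1]$ and $\mathcal Y=\mathbb R$. Given $X_i=u>0$, let $Y_i(1)$ equal $1/u$ with probability $u$, and $0$ otherwise. Given $X_i=0$, let $Y_i(1)=1$. Then $q\equiv1$.

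Take $k=\lfloor n^{1/4}\rfloor$ and $r=n^{-2/3}$. The number of treated units in $[0,r]$ is binomial with mean $n^{1/3}/2$. By Chebyshev's inequality, it is at least $k$ with probability tending to one. The probability that some unit in $[0,r]$ has $Y_i(1)\ne0$ is at most
$$
n\int_0^r u\,\mathrm du=\tfrac12n^{-1/3}\longrightarrow0 .
$$
Hence $\mathbb P(\hat q_W(0)=0)\to1$, although $0$ is in the support, $k\log(n)/n\to0$, and $\mathrm{CPTE}(0)=1$.

## Appendix B Proof of Theorem 1

Write $\theta=\mathrm{CPTE}(x)$ and fix $\varepsilon>0$. Choose a ball $B$ of $\mathcal X$, centered at $x$ and of positive radius, such that
$$
|\mathbb E[W_{u,v}]-\theta|\le\varepsilon\quad\text{and}\quad\operatorname{Var}(W_{u,v})\le\sigma^2\qquad\text{for all }u,v\in B.\tag{1}
$$
Let $A_n$ be the event that $B$ contains at least $k$ units of each arm. By the law of large numbers, the fraction of the sample that is in $B$ and in arm $t$ tends to $\mathbb P(X_1\in B,T_1=t)\ge\eta\,\mathbb P(X_1\in B)>0$. Since $k/n\to0$, we get $\mathbb P(A_n)\to1$.

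Condition on $D=(X_i,T_i)_{i\in[n]}$, which determines $A_n$ and both neighborhoods. Given $D$, the outcomes are independent because the units are, and $Y_i\sim P_{T_i}(\cdot|X_i)$ by Assumptions 1 and 2. On $A_n$, all $2k$ neighbors lie in $B$. Label the treated ones $i_a$ and the controls $j_a$, with $a\in\mathbb Z/k\mathbb Z$. Every pair of labels equals $(a,a+s)$ for exactly one $(a,s)$, so
$$
\hat q_W(x)=\frac1k\sum_{s}M_s,\qquad M_s=\frac1k\sum_a w(Y_{i_a}|Y_{j_{a+s}}).\tag{2}
$$
No unit occurs twice in $M_s$. Given $D$, it is therefore an average of $k$ independent variables, each distributed as some $W_{u,v}$ with $u,v\in B$. By (1), its conditional mean is within $\varepsilon$ of $\theta$, and its conditional variance is at most $\sigma^2/k$. By convexity of the square, on $A_n$,
$$
\mathbb E\big[(\hat q_W(x)-\theta)^2\mid D\big]\le\frac1k\sum_s\mathbb E\big[(M_s-\theta)^2\mid D\big]\le\frac{\sigma^2}k+\varepsilon^2.\tag{3}
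$$
For every $\gamma>0$, Markov's inequality now gives
$$
\mathbb P\big(|\hat q_W(x)-\theta|>\gamma\big)\le\mathbb P(A_n^c)+\frac{\sigma^2/k+\varepsilon^2}{\gamma^2}.
$$
Let $n\to\infty$, and then $\varepsilon\to0$. $\qquad\blacksquare$

## Appendix C Proof of Proposition 1

Choose $B\subset B_0$ satisfying the first inequality in (1), and keep $A_n$, $D$ and the rounds (2). By uniform integrability,
$$
\tau(L)=\sup_{u,v\in B_0}\mathbb E\big[|W_{u,v}|\,\mathbf 1\{|W_{u,v}|>L\}\big]\longrightarrow0\quad\text{as }L\to\infty .
$$
Work conditionally on $D$, on the event $A_n$. Split each score $W$ in a round as $W\mathbf 1\{|W|\le L\}+W\mathbf 1\{|W|>L\}$. The first parts are independent and bounded by $L$, so their centered average has mean absolute value at most $L/\sqrt k$. The centered average of the second parts has mean absolute value at most $2\tau(L)$. Hence
$$
\mathbb E\big[|\hat q_W(x)-\theta|\mid D\big]\le\frac1k\sum_s\mathbb E\big[|M_s-\theta|\mid D\big]\le\frac L{\sqrt k}+2\tau(L)+\varepsilon .
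$$
Apply Markov's inequality as before. Let $n\to\infty$, then $L\to\infty$, then $\varepsilon\to0$. $\qquad\blacksquare$
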